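\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\mat}[1]{\mathbf{#1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\tq}{\tilde{\vec q}}
\newcommand{\tp}{\tilde{\vec p}}
\DeclareMathOperator{\prob}{\mathbb P}
\DeclareMathOperator{\expec}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}

\title{Exponential error growth in the randomized classical\\ two-sided Gram-Schmidt process}
\author{Claude}
\date{Autonomous unpublished manuscript}
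\maketitle

\begin{abstract}
We prove lower bounds on the loss of biorthogonality in the classical, one-pass implementation of the randomized two-sided Gram-Schmidt process. We follow one relative error $\eta$ in the first pivot, with all other operations exact; this execution is admissible in the standard model of rounding errors. Let $\mat X,\mat Y\in\R^{n\times m}$ be independent Gaussian matrices, and let $\Omega\in\R^{s\times n}$ be any fixed matrix of rank at least $m$, the identity included. With probability at least $0.99$, the loss exceeds an absolute constant as soon as $m\ge C\log(K/\abs\eta)$, where $K=\norm{\Omega^T\Omega}_F/\sigma_m(\Omega)^2$. When $n$ and $K$ are polynomial in $m$, the error is amplified by $e^{\Theta(m)}$, although the exact bases have polynomial condition numbers. Sketching can also be the cause of the instability. On matrices with orthonormal columns and $\mat Y^T\mat X=(sm)^{-1/2}\mat I$, the deterministic process does not amplify the error at all, while a Gaussian sketch leads to a constant loss once $m\ge C\log(s/\abs\eta)$.
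\end{abstract}

\section{Introduction}
\label{sec:intro}

The two-sided Gram-Schmidt process turns the columns of two matrices $\mat X,\mat Y\in\R^{n\times m}$ into biorthogonal bases $\mat Q,\mat P$. In exact arithmetic it amounts to Gaussian elimination without pivoting on $\mat Y^T\mat X$. Elimination behaves rather well on random data: its growth factor is polynomial after a Gaussian perturbation \cite{SST06}, and it has order $m^{3/2}$ for a Gaussian matrix \cite{Urschel26}. One might therefore expect biorthogonalization of random data to lose only $O(\log m)$ digits.

Grigori, Piccinini and Simunec \cite{GPS25} recently introduced a randomized process, which imposes $(\Omega\mat P)^T\Omega\mat Q=\mat I$ for a sketching matrix $\Omega\in\R^{s\times n}$. They report improved stability, and attribute it to the fact that sketched inner products are rarely close to zero. One of their experiments, however, points to an instability of another kind. For Gaussian $\mat X,\mat Y$ with $n=10^4$ and $m=500$, the classical one-pass implementation, called rCGS, has a loss of biorthogonality of $2.2\times10^3$. With a second pass the loss is $7.3\times10^{-11}$, and the bases have condition numbers below $5\times10^5$ \cite[Table~2]{GPS25}.

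In this work we show that the instability of rCGS on Gaussian data is exponential, and that a better sketch cannot remove it. We study a single relative error $\eta$ in the first pivot, with all other operations exact, and we make no linearization. The sketch enters only through the logarithm of $K=\norm{\Omega^T\Omega}_F/\sigma_m(\Omega)^2$, which is $O(n)$ for the usual embeddings. Theorem~\ref{thm:main} states that a constant loss is reached, with probability close to one, once $m\ge C\log(K/\abs\eta)$. It also gives an upper bound of the same exponential order. Thus, for $K$ polynomial in $m$, any guarantee in the standard model of rounding errors needs a number of digits linear in $m$. Theorem~\ref{thm:separation} shows that sketching can create this behavior on inputs for which the deterministic process does not amplify the error. For $n\ge12ms^2$, this happens with every oblivious sketch that satisfies the same condition on $K$.

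The closest earlier results concern worst-case inputs. For one-sided classical Gram-Schmidt, Kie{\l}basi\'nski \cite{Kielbasinski74} gave an upper bound involving $\kappa(\mat X)^{m-1}$. A bound involving only $\kappa(\mat X)^2$ holds when the diagonal is computed by a Pythagorean formula \cite{GLRE05,SBL06}. Smoktunowicz, Barlow and Langou \cite{SBL06} identified the role of this formula, and gave numerical examples in which the bound fails without it. Upper bounds for symmetric indefinite forms appear in \cite{ROS15}, and for one-sided randomized Gram-Schmidt in \cite{BG22}. We know of no earlier proof that a Gram-Schmidt process is exponentially unstable on Gaussian inputs. Our main step is an average over rotations, in the spirit of Herman's method for bounding Lyapunov exponents from below \cite{Herman83}.

Section~\ref{sec:prelim} describes the algorithm and the error model, and collects our tools. In Section~\ref{sec:recurrence} we derive an exact recurrence for the error, which we analyze for Gaussian inputs in Section~\ref{sec:analysis}. Section~\ref{sec:application} applies the result to inputs that are already biorthogonal, and Section~\ref{sec:conclusions} contains concluding remarks.

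\subsection{Notation}

Matrices and vectors are written in bold. The columns of $\mat X$ are $\vec x_1,\dots,\vec x_m$, and $\mat X_k=[\vec x_1,\dots,\vec x_k]$; the same convention applies to $\mat Y,\mat Q,\mat P$. We write $\norm\cdot$ for the Euclidean norm of a vector and the \emph{Frobenius} norm of a matrix. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, and $\kappa$ is the spectral condition number. A Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. For a random vector $f$ we set $\norm f_{L^2}=(\expec\norm f^2)^{1/2}$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

\section{Preliminaries}
\label{sec:prelim}

\subsection{The algorithm and the error model}
\label{subsec:model}

Let $m\ge2$, let $\Omega\in\R^{s\times n}$ have rank at least $m$, and put
\[
\mat M=\Omega^T\Omega,\qquad K=K(\Omega)=\norm{\mat M}/\sigma_m(\mat M).
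\]
If $\Omega$ is an $\varepsilon$-embedding for some subspace of dimension $m$, then $\sigma_m(\mat M)\ge1-\varepsilon$. If in addition its columns have unit norm, then $K\le n/(1-\varepsilon)$. The deterministic process corresponds to $\Omega=\mat I$, for which $K=\sqrt n$.

Iteration $k$ of rCGS \cite[Section~3.2.1]{GPS25} computes
\begin{equation}
\label{eq:rcgs}
\tq_k=\vec x_k-\mat Q_{k-1}\mat P_{k-1}^T\mat M\vec x_k,\qquad
\tp_k=\vec y_k-\mat P_{k-1}\mat Q_{k-1}^T\mat M\vec y_k,\qquad
d_k=\tp_k^T\mat M\tq_k .
\end{equation}
It then rescales $\tq_k,\tp_k$ to vectors $\vec q_k,\vec p_k$ with $\vec q_k\vec p_k^T=\tq_k\tp_k^T/d_k$. The way in which the pivot $d_k$ is split between the two vectors has no effect on \eqref{eq:rcgs} in later iterations. We call the scaling \emph{balanced} if $\norm{\vec q_k}=\norm{\vec p_k}$.

By \emph{rCGS with error $\eta$}, where $0<\abs\eta\le1/2$, we mean this algorithm with the first pivot replaced by
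\[
d_1=\vec y_1^T\mat M\vec x_1/(1+\eta)
\]
and with everything else exact. The standard model allows each arithmetic operation an arbitrary relative error of size at most $u$. It therefore allows this execution whenever $\abs\eta\le u/2$, and a lower bound for it limits every error analysis based on that model.

We measure the loss of biorthogonality by
\[
\mat E=(\Omega\mat P)^T\Omega\mat Q-\mat I,\qquad
\ell=\max_{i\ne j}\abs{E_{ij}E_{ji}}^{1/2},
\]
and set $\ell=\infty$ if a pivot vanishes. For $i\ne j$ we have
\begin{equation}
\label{eq:product}
E_{ij}E_{ji}=\frac{(\tp_i^T\mat M\tq_j)(\tp_j^T\mat M\tq_i)}{d_id_j}.
\end{equation}
Hence $\ell$ does not depend on how the pivots are split, and it is a lower bound for both the spectral and the Frobenius norm of $\mat E$. It depends only on $\eta$, $\Omega\mat X$ and $\Omega\mat Y$, and it is unchanged when $\Omega$ is multiplied by a nonzero scalar.

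\subsection{Polynomials in Gaussian variables}

The Carbery-Wright inequality \cite[Theorem~8]{CW01} states that a nonzero real polynomial $f$ of degree at most $D$ in a Gaussian vector satisfies $\prob(\abs f\le t\norm f_{L^2})\le CDt^{1/D}$ for all $t>0$, in every dimension. We use it in the following form.

\begin{lemma}
\label{lem:poly}
Let $f\ne0$ and $g$ be vector-valued polynomials of degree at most $4$ in a Gaussian vector.
\begin{enumerate}[label=(\roman*)]
\item For $t>0$ we have $\prob(\norm f\le t\norm f_{L^2})\le Ct^{1/4}$. Moreover, $\abs{\expec\log\norm f-\log\norm f_{L^2}}\le C$.
\item We have $\expec(\norm g/\norm f)^{1/16}\le C(\norm g_{L^2}/\norm f_{L^2})^{1/16}$.
\item If $f,g$ are scalar and $\norm g_{L^2}\le\theta\norm f_{L^2}$ with $\theta\le1/2$, then $\abs{\expec\log\abs{f+g}-\expec\log\abs f}\le C\theta^{1/16}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound is the Carbery-Wright inequality for $\norm f^2$, whose $L^2$ norm is at least $\norm f_{L^2}^2$. Together with Markov's inequality, it gives $\expec(\norm f/\norm f_{L^2})^{\pm1/8}\le C$. This implies the rest of (i), and (ii) follows by the Cauchy-Schwarz inequality. For (iii), use $\log(1+t)\le16t^{1/16}$ and apply (ii) to the pairs $(f,g)$ and $(f+g,-g)$.
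\end{proof}

For a square matrix $\mat F\ne\mat0$ and independent Gaussian vectors $\vec x,\vec y$, define
\[
\Phi(\mat F)=\expec\log\abs{\vec y^T\mat F\vec x}.
\]
Since $\norm{\vec y^T\mat F\vec x}_{L^2}=\norm{\mat F}$, Lemma~\ref{lem:poly} gives
\begin{equation}
\label{eq:phi}
\abs{\Phi(\mat F)-\log\norm{\mat F}}\le C.
\end{equation}

\subsection{Sums of squared minors}

Let $e_j(\mat N)$ be the Euclidean norm of the vector of all $j\times j$ minors of $\mat N$. Its square is the $j$th elementary symmetric function of the squared singular values. For $1\le j<\rank\mat N$, put
\[
\rho_j(\mat N)=\frac{e_{j+1}(\mat N)}{e_j(\mat N)\norm{\mat N}}.
\]
This number is small when $\mat N$ is relatively close to a matrix of rank $j$. By Newton's inequalities, the ratios $e_{j+1}/e_j$ are nonincreasing in $j\ge0$, where $e_0=1$. Therefore
\begin{equation}
\label{eq:newton}
1\ge\rho_1\ge\rho_2\ge\cdots,\qquad
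\max\{\sigma_j(\mat N),\,\rho_j(\mat N)\norm{\mat N}\}\le e_j(\mat N)^{1/j}\le\norm{\mat N}.
\end{equation}
We will also use the interlacing inequality $\sigma_j(\mat N+\mat B)\ge\sigma_{j+k}(\mat N)$, valid when $\rank\mat B\le k$.

\section{A recurrence for the error}
\label{sec:recurrence}

In the absence of errors, $\mat\Pi_k=\mat Q_k\mat P_k^T\mat M$ is the sketched oblique projector of \cite{GPS25}. We describe the state of the algorithm by the two matrices
\[
\mat N_k=\mat M(\mat I-\mat\Pi_k),\qquad \mat F_k=\mat M(\mat\Pi_k^2-\mat\Pi_k).
\]
The second one measures the failure of $\mat\Pi_k$ to be a projector. After the first iteration,
\begin{equation}
\label{eq:initial}
\mat N_1=\mat M-(1+\eta)\mat W,\qquad \mat F_1=\eta(1+\eta)\mat W,\qquad
\mat W=\frac{\mat M\vec x_1\vec y_1^T\mat M}{\vec y_1^T\mat M\vec x_1}.
\end{equation}
From then on, the state follows a recurrence in which the sketch does not appear.

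\begin{proposition}
\label{prop:recurrence}
Let $1\le k<m$ and assume that no pivot vanishes. Write $\mat N,\mat F$ for $\mat N_k,\mat F_k$ and $\mat N',\mat F'$ for $\mat N_{k+1},\mat F_{k+1}$. Let $\vec x,\vec y,\tq,\tp,d$ be the quantities of iteration $k+1$.
\begin{enumerate}[label=(\roman*)]
\item We have $\mat M\tq=\mat N\vec x$, $\tp^T\mat M=\vec y^T\mat N$, and
\begin{equation}
\label{eq:recurrence}
d=\vec y^T(\mat N+\mat F)\vec x,\qquad
\mat N'=\mat N-\frac{\mat N\vec x\vec y^T\mat N}{d},\qquad
\mat F'=\mat F-\frac{\mat F\vec x\vec y^T\mat N+\mat N\vec x\vec y^T\mat F}{d}.
\end{equation}
\item We have $\tp^T\mat N'=\vec y^T\mat F$ and $\mat N'\tq=\mat F\vec x$.
\item If $k+2\le m$, let $\hat{\vec x}=\vec x_{k+2}$, $\hat{\vec y}=\vec y_{k+2}$, and define the $2\times2$ matrices
\begin{equation}
\label{eq:SZ}
\mat S=[\vec y,\hat{\vec y}]^T\mat N[\vec x,\hat{\vec x}],\qquad
\mat Z=[\vec y,\hat{\vec y}]^T\mat F[\vec x,\hat{\vec x}].
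\end{equation}
Then
\[
E_{k+1,k+2}E_{k+2,k+1}=\frac{Z_{12}Z_{21}}{\det(\mat S+\mat Z)+Z_{12}Z_{21}}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\mat\Pi=\mat\Pi_k$. The first two identities in (i) restate \eqref{eq:rcgs}. Since $\mat N(\mat I-\mat\Pi)=\mat N+\mat F$, they give
\begin{equation}
\label{eq:NF}
\mat N\tq=(\mat N+\mat F)\vec x,\qquad \tp^T\mat N=\vec y^T(\mat N+\mat F),
\end{equation}
and the formula for $d$ follows. We have $\mat\Pi_{k+1}=\mat\Pi+\mat G$, where $\mat G=\tq\tp^T\mat M/d$ satisfies $\mat G^2=\mat G$. Hence $\mat N'=\mat N-\mat M\mat G$ and $\mat F'=\mat F+\mat M\mat\Pi\mat G+\mat M\mat G\mat\Pi$. To finish (i), substitute $\mat M\mat\Pi\tq=-\mat F\vec x$ and $\tp^T\mat M\mat\Pi=-\vec y^T\mat F$.

Part (ii) follows from \eqref{eq:NF} and the formula for $\mat N'$.

For (iii), parts (i) and (ii) show that the two factors in the numerator of \eqref{eq:product} are $Z_{12}$ and $Z_{21}$. By \eqref{eq:recurrence}, the denominator is
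\[
d\,\hat{\vec y}^T(\mat N'+\mat F')\hat{\vec x}
=(S_{11}+Z_{11})(S_{22}+Z_{22})-S_{12}S_{21}-S_{12}Z_{21}-S_{21}Z_{12},
\]
which equals $\det(\mat S+\mat Z)+Z_{12}Z_{21}$.
\end{proof}

\begin{remark}
For $\mat F=\mat0$, the update of $\mat N$ is Wedderburn's rank reduction formula \cite{CFG95}. In general, $\mat N_k+\mat F_k=\mat M(\mat I-\mat\Pi_k)^2$ differs from $\mat M$ by a matrix of rank at most $k$, so it is nonzero for $k<m$. On Gaussian inputs, breakdown therefore has probability zero.
\end{remark}

\section{Theoretical analysis}
\label{sec:analysis}

In this section we prove our main result.

\begin{theorem}
\label{thm:main}
There are absolute constants $C,c>0$ with the following property. Let $\Omega\in\R^{s\times n}$ be a fixed matrix of rank at least $m$, and apply rCGS with error $\eta$ to independent Gaussian matrices $\mat X,\mat Y\in\R^{n\times m}$.
\begin{enumerate}[label=(\roman*)]
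\item If $m\ge C\log(K/\abs\eta)$, then for all $t\in(0,1)$,
\[
\prob(\ell\le t)\le Ct^{1/4}+Ce^{-cm}.
\]
\item If $\abs\eta Ke^{Cm}\le1$, then $\ell\le\abs\eta Ke^{Cm}$ with probability at least $1-e^{-m}$.
\end{enumerate}
\end{theorem}

A random sketch independent of $\mat X,\mat Y$ is covered by conditioning on it. The proof of (i) has three steps. First, $\Phi(\mat F_k)$ gains a fixed amount in expectation whenever $\mat N_k$ is not close to rank two. Second, this is the case in most iterations, and $\mat N_k$ grows too slowly to keep up with $\mat F_k$. Third, once $\mat F_k$ is comparable to $\mat N_k$, two more iterations produce a constant loss.

\subsection{Growth in one iteration}

Throughout this subsection, $\mat N,\mat F$ are fixed nonzero matrices and $\vec x,\vec y,\hat{\vec x},\hat{\vec y}$ are independent Gaussian vectors. We define $d,\mat N',\mat F'$ by \eqref{eq:recurrence} and $\mat S,\mat Z$ by \eqref{eq:SZ}. Then
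\begin{equation}
\label{eq:h}
\hat{\vec y}^T\mat F'\hat{\vec x}=\frac{h+Z_{11}Z_{22}}{S_{11}+Z_{11}},\qquad
h=S_{11}Z_{22}-S_{12}Z_{21}-S_{21}Z_{12}.
\end{equation}
For small $\mat F$ this is close to $h/S_{11}$. The next proposition is the source of the instability.

\begin{proposition}
\label{prop:gain}
We have $\expec\log\abs h=\Phi(\mat N)+\Phi(\mat F)+G(\mat N,\mat F)$ with $G(\mat N,\mat F)\ge0$. For each $\tau\in(0,1)$ there is a number $g(\tau)\in(0,1]$, depending only on $\tau$, such that $G(\mat N,\mat F)\ge g(\tau)$ whenever $\rank\mat N\ge3$ and $\rho_2(\mat N)\ge\tau$.
\end{proposition}

\begin{proof}
Denote the rows of $\mat S$ and $\mat Z$ by $\vec s_1,\vec s_2$ and $\vec z_1,\vec z_2$, viewed as vectors in $\R^2$. Then
\begin{equation}
\label{eq:J}
h=J-Z_{11}S_{22},\qquad J=\det(\vec z_1,\vec s_2)+\det(\vec s_1,\vec z_2).
\end{equation}
Multiplying $[\vec x,\hat{\vec x}]$ on the right by a plane rotation preserves its distribution, and it rotates all four rows by the same angle $\alpha$. The quantities
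\[
a=2J-\det(\vec z_1,\vec s_2),\qquad b=\norm{\vec z_1}\norm{\vec s_2}
\]
are unchanged, and $b>0$ almost surely. For some phase $\alpha_0$, the rotated values of $Z_{11}S_{22}$ and $h$ are
\[
\tfrac12\bigl(\det(\vec z_1,\vec s_2)+b\sin(2\alpha+\alpha_0)\bigr)
\qquad\text{and}\qquad
\tfrac12\bigl(a-b\sin(2\alpha+\alpha_0)\bigr).
\]
Jensen's formula gives, for real $v$,
\[
\frac1{2\pi}\int_0^{2\pi}\log\abs{v-\sin\alpha}\,d\alpha=-\log2+\arccosh\max\{1,\abs v\}.
\]
Since $\abs{\det(\vec z_1,\vec s_2)}\le b$, the average of $\log\abs{Z_{11}S_{22}}$ over $\alpha$ is $\log(b/4)$. The average of $\log\abs h$ is $\log(b/4)+\psi$, where
\[
\psi=\arccosh(\abs a/b)\quad\text{if }\abs a>b,\qquad \psi=0\quad\text{otherwise}.
\]
As $\expec\log\abs{Z_{11}S_{22}}=\Phi(\mat F)+\Phi(\mat N)$, the identity holds with $G=\expec\psi\ge0$.

We now prove the uniform lower bound. The value of $\psi$ is unchanged if $\mat N$ and $\mat F$ are rescaled separately, so assume $\norm{\mat N}=\norm{\mat F}=1$. By \eqref{eq:newton}, $e_2(\mat N)\ge\tau$ and $e_3(\mat N)\ge\tau^2$. Given $\vec x,\hat{\vec x}$, the vectors $(\vec s_1,\vec z_1)$ and $(\vec s_2,\vec z_2)$ are independent with law $\mathcal N(\vec0,\mat\Sigma)$, where $\mat\Sigma$ is the $4\times4$ Gram matrix of $\mat N\vec x,\mat N\hat{\vec x},\mat F\vec x,\mat F\hat{\vec x}$. Write $\expec_{\mat\Sigma}$ for expectation under this law, and $\Delta(\mat\Sigma)$ for the leading $2\times2$ minor of $\mat\Sigma$. We have
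\[
\expec\tr\mat\Sigma=4,\qquad \expec\Delta(\mat\Sigma)=2e_2(\mat N)^2\ge2\tau^2,\qquad \expec J^2\ge\tau^4,
\]
where the last inequality is Lemma~\ref{lem:technical}. Both $\Delta(\mat\Sigma)$ and $\expec_{\mat\Sigma}J^2$ are squared norms of vector-valued quadratic polynomials in $(\vec x,\hat{\vec x})$. By Markov's inequality and Lemma~\ref{lem:poly}(i), there is $L=L(\tau)$ such that, with probability at least $1/2$, the matrix $\mat\Sigma$ lies in the compact set
\[
\mathcal C=\{\mat\Sigma\in\R^{4\times4}:\ \mat\Sigma\succeq\mat0,\ \tr\mat\Sigma\le L,\ \Delta(\mat\Sigma)\ge1/L,\ \expec_{\mat\Sigma}J^2\ge1/L\}.
\]

Set $\psi=\infty$ where $\abs a>b=0$. Then $\psi$ is nonnegative and lower semicontinuous on $\R^8$. Continuity of $\mat\Sigma\mapsto\mat\Sigma^{1/2}$ and Fatou's lemma show that $\mat\Sigma\mapsto\expec_{\mat\Sigma}\psi$ is lower semicontinuous. It therefore suffices to prove that $\expec_{\mat\Sigma}\psi>0$ for each $\mat\Sigma\in\mathcal C$. The condition $\abs a>b$ is open, so we only need one pair of vectors in $\mathcal V=\operatorname{range}(\mat\Sigma)$ that satisfies it. By the definition of $\mathcal C$, the map $(\vec s,\vec z)\mapsto\vec s$ takes $\mathcal V$ onto $\R^2$, and $J$ does not vanish identically on $\mathcal V\times\mathcal V$.

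Suppose that $\mathcal V$ contains a vector $(\vec0,\vec z)$ with $\vec z\ne\vec0$. Take it as $(\vec s_2,\vec z_2)$, and choose $\vec s_1$ linearly independent of $\vec z$. Then $\abs a=2\abs{\det(\vec s_1,\vec z)}>0=b$.

Otherwise, $\mathcal V=\{(\vec s,\mat B\vec s):\vec s\in\R^2\}$ for a $2\times2$ matrix $\mat B$. In this case $J=\lambda\det(\vec s_1,\vec s_2)$ with $\lambda=\tr\mat B$, so $\lambda\ne0$, and
\[
a=\det\bigl((2\lambda\mat I-\mat B)\vec s_1,\vec s_2\bigr),\qquad b=\norm{\mat B\vec s_1}\norm{\vec s_2}.
\]
Since $\norm{2\lambda\mat I-\mat B}^2-\norm{\mat B}^2=4\lambda^2>0$, some coordinate vector $\vec s_1$ satisfies $\norm{(2\lambda\mat I-\mat B)\vec s_1}>\norm{\mat B\vec s_1}$. A unit vector $\vec s_2$ orthogonal to $(2\lambda\mat I-\mat B)\vec s_1$ then gives $\abs a>b$.
\end{proof}

We next pass to the full nonlinear update, and also bound the change in $\mat N$.

\begin{proposition}
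\label{prop:step}
There is an absolute constant $\theta_0\in(0,1/2]$ such that the following holds whenever $\norm{\mat F}\le\theta\norm{\mat N}$ with $\theta\le\theta_0$.
\begin{enumerate}[label=(\roman*)]
\item Almost surely $\mat F'\ne\mat0$, and $D=\Phi(\mat F')-\Phi(\mat F)$ satisfies
\[
\expec D\ge G(\mat N,\mat F)-C\theta^{1/16},\qquad \expec e^{\abs D/16}\le C.
\]
\item For $1\le j<\rank\mat N$, with $C$ independent of $j$,
\[
\expec\left(\frac{e_j(\mat N')}{(j+1)(\rho_j(\mat N)+\theta)\,e_j(\mat N)}\right)^{1/16}\le C.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), Proposition~\ref{prop:gain} and \eqref{eq:phi} give $\norm h_{L^2}\ge\exp(\expec\log\abs h)\ge c\norm{\mat N}\norm{\mat F}$. On the other hand, $\norm{Z_{11}Z_{22}}_{L^2}=\norm{\mat F}^2\le\theta\norm{\mat N}\norm{\mat F}$. For small $\theta_0$, Lemma~\ref{lem:poly}(iii) applies to both the numerator and the denominator in \eqref{eq:h}. It yields
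\[
\expec\Phi(\mat F')=\expec\log\abs{\hat{\vec y}^T\mat F'\hat{\vec x}}\ge\expec\log\abs h-\Phi(\mat N)-C\theta^{1/16},
\]
which is the first inequality. The matrix $d\,\mat F'$ is a quadratic polynomial in $(\vec x,\vec y)$, and its $L^2$ norm equals $\norm{h+Z_{11}Z_{22}}_{L^2}$. This lies between $c\norm{\mat N}\norm{\mat F}$ and $4\norm{\mat N}\norm{\mat F}$. Also, $\norm d_{L^2}=\norm{\mat N+\mat F}$ lies between $\norm{\mat N}/2$ and $2\norm{\mat N}$. Thus $\mat F'\ne\mat0$ almost surely, and Lemma~\ref{lem:poly}(ii) gives $\expec(\norm{\mat F'}/\norm{\mat F})^{\pm1/16}\le C$. The second inequality follows from \eqref{eq:phi}.

For (ii), let $\mathcal I,\mathcal J$ be index sets of size $j$. The Schur complement formula and multilinearity give
\[
d\det\mat N'_{\mathcal I,\mathcal J}
=\det\begin{bmatrix}d&\vec y^T\mat N_{:,\mathcal J}\\ \mat N_{\mathcal I,:}\vec x&\mat N_{\mathcal I,\mathcal J}\end{bmatrix}
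=\sum_{a\notin\mathcal I,\ b\notin\mathcal J}\pm y_ax_b\det\mat N_{\mathcal I\cup\{a\},\mathcal J\cup\{b\}}
+(\vec y^T\mat F\vec x)\det\mat N_{\mathcal I,\mathcal J}.
\]
View both terms on the right as vectors indexed by $(\mathcal I,\mathcal J)$. The products $y_ax_b$ are orthonormal in $L^2$, and each minor of order $j+1$ occurs for $(j+1)^2$ pairs $(\mathcal I,\mathcal J)$. The two vectors therefore have $L^2$ norms $(j+1)e_{j+1}(\mat N)$ and $\norm{\mat F}e_j(\mat N)$. The sum of these norms is at most $(j+1)(\rho_j(\mat N)+\theta)\norm{\mat N}e_j(\mat N)$. Now apply Lemma~\ref{lem:poly}(ii) with $f=d$.
\end{proof}

\subsection{Growth over many iterations}

We now iterate \eqref{eq:recurrence} from an arbitrary initial state. Proposition~\ref{prop:step}(ii) is used twice. With $j=2$ it shows that most iterations produce a gain, and with a large constant $j$ it bounds the growth rate of $\mat N_k$.

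\begin{proposition}
\label{prop:escape}
There are absolute constants $\theta,C,c>0$ with the following property. Let $H\ge2$, let $p\ge C\log H$ be an integer, and let $\mat N_0\ne\mat0$ and $\mat F_0$ be square matrices of order at least $2p$ such that
\[
\sigma_{2p}(\mat N_0)\ge\norm{\mat N_0}/H,\qquad \norm{\mat F_0}\ge\norm{\mat N_0}/H.
\]
Generate $(\mat N_k,\mat F_k)$ by \eqref{eq:recurrence} with independent Gaussian vectors, and let $T$ be the first $k\ge0$ with $\norm{\mat F_k}>\theta\norm{\mat N_k}$. Then $\prob(T>p)\le Ce^{-cp}$.
\end{proposition}

\begin{proof}
The recurrence is homogeneous, so assume $\norm{\mat N_0}=1$. By interlacing, $\sigma_p(\mat N_k)\ge1/H$ for $k\le\min\{p,T\}$.

Fix $j<p$ and $\theta\le\theta_0$. Divide each random variable inside the expectation in Proposition~\ref{prop:step}(ii) by the constant on the right-hand side. The products of these factors, stopped at $T$, form a nonnegative supermartingale. By the maximal inequality, it stays below $e^p$ with probability at least $1-e^{-p}$. Since $e_j(\mat N_0)\le1$, on this event
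\begin{equation}
\label{eq:volume}
\log e_j(\mat N_k)\le\beta_jp+\sum_{i<k}\log\frac{\rho_j(\mat N_i)+\theta}{2}
\qquad\text{for all }k\le\min\{p,T\}.
\end{equation}
Here $\beta_j=C_1+\log(2j+2)$, and $C_1>0$ is an absolute constant that does not depend on $j$ or $\theta$. All terms in the sum are nonpositive.

We choose the remaining constants in the following order. Let
\[
\tau_j=e^{-8(\beta_j+1)},\qquad g=g(\tau_2),
\]
and fix an integer $r\ge2$ with $\beta_r/r\le g/8$. Then fix $\theta\le\min\{\theta_0,\tau_r\}$ so small that the term $C\theta^{1/16}$ in Proposition~\ref{prop:step}(i) is at most $g/16$. By the hypothesis on $p$, we may assume that $p>r$ and $p\ge r\log H$.

For $i<T$, let $\xi_i$ be the increment $\Phi(\mat F_{i+1})-\Phi(\mat F_i)$ minus its conditional mean given the past. Set $\xi_i=0$ for $i\ge T$. By Proposition~\ref{prop:step}(i), the conditional mean of $e^{-\lambda\xi_i}$ is at most $e^{C\lambda^2}$ for $0\le\lambda\le1/32$. Hence
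\[
\prob\Bigl(\min_{k\le p}\sum_{i<k}\xi_i<-gp/16\Bigr)\le e^{-\lambda gp/16+C\lambda^2p}\le e^{-cp}
\]
for a suitable absolute $\lambda$. Outside this event, Propositions~\ref{prop:gain} and~\ref{prop:step}(i) give
\begin{equation}
\label{eq:drift}
\Phi(\mat F_k)\ge\Phi(\mat F_0)+g\cdot\#\{i<k:\rho_2(\mat N_i)\ge\tau_2\}-gp/8
\qquad\text{for all }k\le\min\{p,T\}.
\end{equation}

Suppose that \eqref{eq:drift} holds, that \eqref{eq:volume} holds for $j\in\{2,r\}$, and that $T>p$. We derive a contradiction. For both values of $j$ we have $\log e_j(\mat N_p)\ge-j\log H\ge-p$. Each index $i$ with $\rho_j(\mat N_i)<\tau_j$ contributes at most $-8(\beta_j+1)$ to the sum in \eqref{eq:volume}, because $\theta\le\tau_j$. Thus
\[
\#\{i<p:\rho_j(\mat N_i)<\tau_j\}\le p/8\qquad\text{for }j\in\{2,r\}.
\]
In particular, there is an index $k$ with $p/2\le k<p$ and $\rho_r(\mat N_k)\ge\tau_r$. For this index, \eqref{eq:newton} and \eqref{eq:volume} give
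\[
\norm{\mat N_k}\le e_r(\mat N_k)^{1/r}/\tau_r\le e^{gp/8}/\tau_r .
\]
At least $3p/8$ indices are counted in \eqref{eq:drift}, so \eqref{eq:phi} gives $\norm{\mat F_k}\ge ce^{gp/4}/H$. Therefore $\norm{\mat F_k}/\norm{\mat N_k}\ge c\tau_re^{gp/8}/H$. This exceeds $1$ if $p\ge C\log H$ with $C$ large enough, contradicting $T>p$.
\end{proof}

\subsection{Loss of biorthogonality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale $\Omega$ so that $\norm{\mat M}=1$ and $\sigma_m(\mat M)=1/K$. The numerator and the denominator of $\mat W$ in \eqref{eq:initial} both have $L^2$ norm one, so $\expec\norm{\mat W}^{\pm1/16}\le C$.

For (i), let $p=\lfloor(m-1)/2\rfloor$ and let $c_0>0$ be a small absolute constant. We may assume $m\ge5$, so that $p+3\le m$. With probability at least $1-Ce^{-c_0m/16}$ we have $e^{-c_0m}\le\norm{\mat W}\le e^{c_0m}$. By \eqref{eq:initial},
\[
\norm{\mat N_1}\le1+\tfrac32\norm{\mat W},\qquad
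\norm{\mat F_1}\ge\tfrac12\abs\eta\norm{\mat W},\qquad
\sigma_{2p}(\mat N_1)\ge1/K.
\]
On this event, the initial state $(\mat N_1,\mat F_1)$ satisfies the hypotheses of Proposition~\ref{prop:escape} with $H=5Ke^{c_0m}/\abs\eta$. Indeed, $p\ge C\log H$ holds if $c_0$ is small enough and the constant in the theorem is large enough.

Let $T$ be the first $k\ge1$ with $\norm{\mat F_k}>\theta\norm{\mat N_k}$. We have shown that $\prob(T>p+1)\le Ce^{-cm}$. Condition on $T=k\le p+1$ and on the first $k$ iterations. The next two pairs of columns are still independent Gaussian vectors. In Proposition~\ref{prop:recurrence}(iii), the numerator has $L^2$ norm $\norm{\mat F_k}^2$. The denominator has $L^2$ norm at most $2\norm{\mat N_k+\mat F_k}^2+\norm{\mat F_k}^2\le C\norm{\mat F_k}^2$. If $\ell\le t$, then either the numerator is at most $t\norm{\mat F_k}^2$ in absolute value, or the denominator is at least $\norm{\mat F_k}^2/t$ in absolute value. By Lemma~\ref{lem:poly}(i) and Markov's inequality, this has conditional probability at most $Ct^{1/4}+Ct^2$. This proves (i).

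For (ii), keep the same stopping time $T$. Fix $i<m$ and put $\vec v_k=\mat N_k^T\tp_i$ for $k\ge i$. By \eqref{eq:initial} and Proposition~\ref{prop:recurrence}, the first vector is $\vec v_1=-\eta\mat M\vec y_1$ if $i=1$, and $\vec v_i=\mat F_{i-1}^T\vec y_i$ otherwise. Moreover,
\[
\vec v_{k+1}=\vec v_k-\frac{\vec v_k^T\vec x_{k+1}}{d_{k+1}}\mat N_k^T\vec y_{k+1},\qquad
\tp_i^T\mat M\tq_j=\vec v_{j-1}^T\vec x_j\quad(j>i).
\]
For $k<T$, Lemma~\ref{lem:poly}(ii) shows that one iteration multiplies $\norm{\vec v_k}^{1/16}$ and $\norm{\mat F_k}^{1/16}$ by at most $C$ in conditional expectation. The same argument applies with the two sides exchanged. Since $\norm{\mat N_k}\ge1/K$ for $k<m$, we obtain, for $i<j\le m$,
\[
\expec\bigl[\mathbf 1_{T\ge j}\bigl(\abs{\tp_i^T\mat M\tq_j}+\abs{\tp_j^T\mat M\tq_i}\bigr)^{1/16}\bigr]\le C^m\abs\eta^{1/16},
\]
and, for $1\le j\le m$,
\[
\expec\bigl[\mathbf 1_{T\ge j}\norm{\mat F_j}^{1/16}\bigr]\le C^m\abs\eta^{1/16},\qquad
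\expec\bigl[\mathbf 1_{T\ge j}\abs{d_j}^{-1/16}\bigr]\le CK^{1/16}.
\]
By Markov's inequality and a union bound, there is an absolute constant $C_2$ such that, with probability at least $1-e^{-m}$,
\[
\norm{\mat F_j}\le\abs\eta e^{C_2m},\qquad
\abs{d_j}^{-1}\le Ke^{C_2m},\qquad
\abs{\tp_i^T\mat M\tq_j}\le\abs\eta e^{C_2m}\quad(i\ne j)
\]
for all indices up to $\min\{T,m\}$. If $\abs\eta Ke^{C_2m}\le\theta$, the first bound rules out $T<m$. Then \eqref{eq:product} gives $\ell\le\abs\eta Ke^{2C_2m}$.
\end{proof}

\subsection{Conditioning and Pythagorean pivots}

The growth in Theorem~\ref{thm:main} is a property of the algorithm, and the underlying problem is only polynomially conditioned. To see this, we compare with the two-sided analogue of the formula in \cite{SBL06}. For $k\ge2$, it replaces the pivot in \eqref{eq:rcgs} by
\begin{equation}
\label{eq:pyth}
d_k=\vec y_k^T\mat M\vec x_k-(\mat Q_{k-1}^T\mat M\vec y_k)^T(\mat P_{k-1}^T\mat M\vec x_k).
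\end{equation}
The two formulas agree when $\eta=0$.

\begin{proposition}
\label{prop:conditioning}
Let $\Omega,\mat X,\mat Y$ be as in Theorem~\ref{thm:main}, and use the balanced scaling. Let $\delta\in(0,1/2]$ and $L=(nK/\delta)^C$, with $C$ a large enough absolute constant. With probability at least $1-\delta$, the following properties hold.
\begin{enumerate}[label=(\roman*)]
\item The matrices $\mat X,\mat Y$ and the exact bases $\mat Q,\mat P$ have condition numbers at most $L$.
\item If $\abs\eta L\le1$, the process with error $\eta$ and pivots \eqref{eq:pyth} has $\norm{\mat E}\le\abs\eta L$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume $\norm{\mat M}=1$ and let $\mat A_k=\mat Y_k^T\mat M\mat X_k$. Almost surely, all square submatrices of $\mat A_m$ are nonsingular. Each entry of $\mat A_k^{-1}$ is the reciprocal of a Schur complement $\vec y_i^T\mat N\vec x_j$. Here $\mat N$ is independent of $(\vec y_i,\vec x_j)$ and differs from $\mat M$ by a matrix of rank at most $k-1$, so $\norm{\mat N}\ge1/K$. By Lemma~\ref{lem:poly}(i), Markov's inequality and a union bound, with probability at least $1-\delta$ the quantities $\norm{\mat X}$, $\norm{\mat Y}$, $\abs{\vec y_1^T\mat M\vec x_1}$ and all $\norm{\mat A_k^{-1}}$ are at most $\Lambda=(nK/\delta)^{C_3}$, for an absolute constant $C_3$.

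Run the process with pivots \eqref{eq:pyth}, allowing $\eta=0$. It gives $\mat X_k=\mat Q_k\mat U_k$ and $\mat Y_k=\mat P_k\mat V_k$ with upper triangular factors. For $i<j$, taking the sketched inner product of $\tp_i$ with $\vec x_j$ gives $V_{ii}U_{ij}=\vec y_i^T\mat M\vec x_j-\sum_{l<i}V_{li}U_{lj}$. The symmetric identity covers $i>j$, and \eqref{eq:pyth} covers the diagonal. Hence
\[
\mat V_k^T\mat U_k=\mat B_k:=\mat A_k-\omega\vec e_1\vec e_1^T,\qquad
\omega=\frac{\eta}{1+\eta}\,\vec y_1^T\mat M\vec x_1 .
\]
If $4\abs\eta\Lambda^2\le1$, then $\norm{\mat B_k^{-1}}\le2\Lambda$ for all $k$, and by induction no pivot vanishes. From $\mat Q_k\mat P_k^T=\mat X_k\mat B_k^{-1}\mat Y_k^T$ we get $\norm{\vec q_k}\norm{\vec p_k}\le4\Lambda^3$. The balanced scaling then gives $\norm{\mat Q}\norm{\mat P}\le4m\Lambda^3$.

For $\eta=0$, the identity $\mat P^T\mat M\mat Q=\mat I$ shows that $\kappa(\mat Q),\kappa(\mat P)\le4m\Lambda^3$. Likewise $\kappa(\mat X),\kappa(\mat Y)\le\Lambda^3$, which proves (i). For (ii), we have
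\[
\mat E=\omega\mat V_m^{-T}\vec e_1\vec e_1^T\mat U_m^{-1},\qquad
\mat U_m^{-1}=\mat A_m^{-1}\mat Y^T\mat M\mat Q,\qquad
\mat V_m^{-1}=\mat A_m^{-T}\mat X^T\mat M\mat P,
\]
and so $\norm{\mat E}\le8m\abs\eta\Lambda^8$.
\end{proof}

\begin{remark}
Let $n$ and $K$ be polynomial in $m$. For large $m$, Theorem~\ref{thm:main}(i) applies with $\abs\eta=e^{-cm}$, while all condition numbers in Proposition~\ref{prop:conditioning}(i) are polynomial. Consequently, the standard model admits no bound for rCGS of the form $\norm{\mat E}\le u\cdot\mathrm{poly}(n,\kappa(\mat X),\kappa(\mat Y),\kappa(\mat Q),\kappa(\mat P))$, where $\mat Q,\mat P$ are the exact bases. Such a bound fails on most Gaussian inputs.
\end{remark}

\section{Application to biorthogonal inputs}
\label{sec:application}

Theorem~\ref{thm:main} affects the deterministic and the randomized process alike. We now separate the two. Let $2\le m\le s$ and $\gamma=(sm)^{-1/2}$. We call $\mat X,\mat Y\in\R^{n\times m}$ a \emph{$\gamma$-pair} if
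\[
\mat X^T\mat X=\mat Y^T\mat Y=\mat I,\qquad \mat Y^T\mat X=\gamma\mat I.
\]
Such pairs exist whenever $n\ge2m$. The deterministic process only has to rescale them, and its exact balanced bases have condition number one.

\begin{theorem}
\label{thm:separation}
There are absolute constants $C,c>0$ such that the process with error $\eta$ has the following properties for every $t\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item Without sketching, $\mat E=\eta\vec e_1\vec e_1^T$ for every $\gamma$-pair.
\item If $\Omega\in\R^{s\times n}$ is a Gaussian sketch and $m\ge C\log(s/\abs\eta)$, then for every $\gamma$-pair
\[
\prob(\ell\le t)\le Ct^{1/8}+Ce^{-cm}.
\]
\item Let $n\ge12ms^2$, and let $\Omega\in\R^{s\times n}$ have any distribution such that $\rank\Omega\ge m$ and $K(\Omega)\le K_0$ with probability at least $1-\delta$. If $m\ge C\log(K_0/\abs\eta)$, then there is a fixed $\gamma$-pair for which
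\[
\prob(\ell\le t)\le\delta+Ct^{1/8}+Ce^{-cm}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), induction shows that all projection coefficients in \eqref{eq:rcgs} vanish. Thus $\tq_k=\vec x_k$ and $\tp_k=\vec y_k$ for all $k$.

For (ii), scale $\Omega$ to have entries of unit variance. Let $\mu_\gamma$ be the law of a pair of $s\times m$ matrices whose corresponding entries form $sm$ independent standard bivariate normal vectors with correlation $\gamma$. Then $(\Omega\mat X,\Omega\mat Y)$ has law $\mu_\gamma$. A Gaussian integral gives
\[
\int\Bigl(\frac{d\mu_\gamma}{d\mu_0}\Bigr)^2d\mu_0=(1-\gamma^2)^{-sm}\le4.
\]
By the Cauchy-Schwarz inequality, every event $\mathcal A$ satisfies
\begin{equation}
\label{eq:change}
\mu_\gamma(\mathcal A)\le2\mu_0(\mathcal A)^{1/2}.
\end{equation}
The loss $\ell$ equals that of the unsketched process applied to $\Omega\mat X,\Omega\mat Y$. It remains to apply Theorem~\ref{thm:main}(i) with the identity matrix of order $s$, for which $K=\sqrt s$.

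For (iii), first fix $\Omega$ with rank at least $m$ and $K(\Omega)\le K_0$. Write $\Omega=\mat B\mat V^T$, where $\mat V\in\R^{n\times s}$ has orthonormal columns, so that $K(\mat B)=K(\Omega)$. Draw $[\mat U,\mat U']\in\R^{n\times2m}$ uniformly among the matrices with orthonormal columns, and form the $\gamma$-pair
\[
\mat X=\mat U,\qquad \mat Y=\gamma\mat U+\sqrt{1-\gamma^2}\,\mat U'.
\]
The matrix $\mat H=\mat V^T[\mat U,\mat U']$ is distributed as an $s\times2m$ block of a Haar orthogonal matrix. We compare it with a Gaussian matrix, as in \cite{DEL92}. With $a=s+2m+1$, its density on $\{\sigma_1(\mat H)<1\}$ is \cite[Chapter~7]{Eaton89}
\[
\pi^{-sm}\prod_{j=1}^{2m}\frac{\Gamma((n-j+1)/2)}{\Gamma((n-s-j+1)/2)}\,\det(\mat I-\mat H^T\mat H)^{(n-a)/2}
\le\Bigl(\frac n{2\pi}\Bigr)^{sm}e^{-(n-a)\norm{\mat H}^2/2}.
\]
Here we bounded each ratio of Gamma functions by $(n/2)^{s/2}$. The right-hand side is $(n/(n-a))^{sm}$ times the density of a matrix with independent $\mathcal N(0,1/(n-a))$ entries. Since $a\le4s$ and $n-a\ge8ms^2$, this factor is at most $e^{1/2}<2$.

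If $\mat H$ is replaced by that normal matrix, then $(\mat V^T\mat X,\mat V^T\mat Y)$ has law $\mu_\gamma$ up to a common scalar, which does not affect $\ell$. By \eqref{eq:change} and Theorem~\ref{thm:main}(i) with the sketch $\mat B$, the event $\ell\le t$ has probability at most $Ct^{1/8}+Ce^{-cm}$ over the random pair. Now average over $\Omega$. By Fubini's theorem, some fixed pair satisfies the stated bound.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusions}

We have shown that the classical one-pass two-sided Gram-Schmidt process amplifies a single pivot error by $e^{\Theta(m)}$ on Gaussian inputs, for every sketch with $K$ polynomial in $m$. We have also exhibited inputs on which the sketch itself causes exponential growth. The improved stability observed in \cite{GPS25} therefore cannot be turned into a general guarantee for rCGS, even when the exact bases are polynomially conditioned. Our lower bounds do not apply to the modified, reorthogonalized or explicitly projected variants, and they support the preference for such variants in \cite{GPS25}.

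The analysis has two limitations. First, the growth rate comes from a compactness argument and is not explicit, so the agreement with the experiment quoted in Section~\ref{sec:intro} is qualitative. Second, we followed one admissible pattern of errors. This suffices for lower bounds in the standard model, but it does not describe the particular errors of IEEE arithmetic, and our upper bounds concern that pattern only.

\appendix

\section{A technical lemma}

It remains to prove the second moment bound used in Proposition~\ref{prop:gain}.

\begin{lemma}
\label{lem:technical}
Let $\norm{\mat N}=1$, and define $J$ by \eqref{eq:SZ} and \eqref{eq:J} with independent Gaussian vectors. Then $\expec J^2\ge e_3(\mat N)^2\norm{\mat F}^2$.
\end{lemma}

\begin{proof}
By orthogonal invariance, assume that $\mat N$ is diagonal with entries $\sigma_i$, and write $e_3=e_3(\mat N)$. The variable $J$ is the derivative of $\det(\mat S+t\mat Z)$ at $t=0$. The $2\times2$ minors of an $n\times2$ Gaussian matrix are orthogonal in $L^2$ and have second moment $2$. The Cauchy-Binet formula therefore gives
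\[
\expec J^2=4\sum_{\abs{\mathcal I}=\abs{\mathcal J}=2}\Bigl(\frac{d}{dt}\Big|_{t=0}\det(\mat N+t\mat F)_{\mathcal I,\mathcal J}\Bigr)^2.
\]

For distinct $i,j,k$, the sets $\mathcal I=\{i,j\}$ and $\mathcal J=\{i,k\}$ give the derivative $\pm\sigma_iF_{jk}$. Every triple of indices has an element outside $\{j,k\}$, and $\sum_i\sigma_i^2=1$, so $\sum_{i\ne j,k}\sigma_i^2\ge e_3^2$. These terms contribute at least $e_3^2\sum_{j\ne k}F_{jk}^2$ to the sum.

The sets $\mathcal I=\mathcal J=\{i,j\}$ give the derivative $w_{ij}=\sigma_iF_{jj}+\sigma_jF_{ii}$. For distinct $i,j,k$ we have
\[
2\sigma_i\sigma_kF_{jj}=\sigma_kw_{ij}+\sigma_iw_{kj}-\sigma_jw_{ik}.
\]
Square this identity and sum over all ordered triples of distinct indices. Every triple contains a pair that avoids a given index $j$, so the left-hand side is at least $8e_3^2\sum_jF_{jj}^2$. By the Cauchy-Schwarz inequality, the right-hand side is at most $18\sum_{i<j}w_{ij}^2$. The principal minors therefore contribute at least $\frac49e_3^2\sum_jF_{jj}^2$. Adding the two contributions gives $\expec J^2\ge\frac{16}9e_3^2\norm{\mat F}^2$.
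\end{proof}

\end{document}
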